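# A DIRECT PROOF OF SHAPIRO'S THEOREM ON UNIQUENESS OF LAGRANGE MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapiro gave a density condition which implies that a Lagrange multiplier of a cone constrained problem in Banach spaces is unique. The condition is also necessary when a certain radial cone is weak star closed. We prove both assertions directly, without the calculus of polar cones. Sufficiency is one inequality, and necessity uses only separation of a point from a closed convex cone. A small change in the density condition gives a criterion for uniqueness that needs no closedness assumption. We also give a short elementary proof of Shapiro's criterion for a finitely supported multiplier in smooth semi-infinite programming with a compact metric index set.

**Key words.** Lagrange multipliers, cone constraints, strict Robinson constraint qualification, separation, semi-infinite programming

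**AMS subject classifications.** 90C30, 90C34, 90C48

## 1. Introduction.

Let $X$ and $Y$ be real Banach spaces and let $K\subset Y$ be a closed convex cone. For continuously differentiable $f:X\to\mathbb R$ and $g:X\to Y$, we study the problem

$$\min_{x\in X} f(x)\quad\text{subject to}\quad g(x)\in K. \tag{1.1}$$

Fix a feasible point $x_0$, and put $y_0=g(x_0)$, $A=Dg(x_0)$, and

$$C=\{\lambda\in Y^*:\ \langle\lambda,y_0\rangle=0,\ \ \langle\lambda,y\rangle\le0\ \text{ for all } y\in K\}.$$

A *Lagrange multiplier* at $x_0$ is an element $\lambda\in C$ with $Df(x_0)+\lambda\circ A=0$. We assume throughout that one multiplier $\lambda_0$ is given. Then

$$\lambda\text{ is a multiplier}\iff \lambda\in C\ \text{ and }\ \lambda-\lambda_0\text{ vanishes on }AX. \tag{1.2}$$

The question is whether $\lambda_0$ is the only multiplier. Kyparisis [3] answered it for nonlinear programs with finitely many constraints. The general result, stated below as Theorem 2.1, is due to Shapiro [6, Theorem 2.2]; see also [1, Proposition 4.50]. In finite dimensions its density condition is now called the strict Robinson constraint qualification. This condition enters the characterization of robust isolated calmness in [2], and its dual form is equivalent to uniqueness together with calmness of a multiplier mapping [4, Theorem 4.1].

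The shortest earlier proof of the whole theorem that we know is the one in [6]. It starts from the bipolar theorems in $Y$ and $Y^*$ and derives a formula for the polar of an intersection from that for the polar of a sum. It applies the intersection formula twice to compute the polar of the cone in the density condition. It then compares the result with a separate uniqueness criterion in $Y^*$.

Our proof computes no such polar and needs no intermediate criterion. If density fails, a functional witnessing the failure points from $\lambda_0$ to a second multiplier, and this can be checked directly. The argument in [6] is itself short once its calculus is in place, and both proofs rest on the Hahn–Banach theorem. The gain for Theorem 2.1 is therefore the removal of that calculus, and we claim no new principle. The saving is larger for the semi-infinite result [6, Proposition 3.2], which we treat in section 3.

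We now fix the notation and tools. All cones contain $0$. For a point $v$ of a convex set $S$, the *radial cone*

$$\mathcal R(S,v)=\{u:\ v+tu\in S\ \text{ for some } t>0\}$$

is the convex cone generated by $S-v$. The *tangent cone* $T=T(K,y_0)$ is the norm closure of $\mathcal R(K,y_0)$.

The only theorem quoted in section 2 is the separation theorem [5, Theorems 3.4 and 3.10]. Give $Y$ its norm topology and $Y^*$ its weak star ($w^*$) topology.

*If $S$ is a closed convex subset of one of these two spaces, $0\in S$, and $p\notin S$, then some element of the other space is greater than $1$ at $p$ and at most $1$ on $S$. When $S$ is a cone, this element is nonpositive on $S$.*

Finally, if $v$ is a point of a cone $S$ and $\ell$ is a linear functional, then

$$\ell\le0\text{ on }S-v\iff \ell(v)=0\ \text{ and }\ \ell\le 0\text{ on }S, \tag{1.3}$$

because $S-v$ contains both $v$ and $-v$. For $S=K$ and $v=y_0$ this gives, by homogeneity and continuity,

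$$C=\{\lambda\in Y^*:\ \lambda\le0\text{ on }T\}. \tag{1.4}$$

## 2. Basic results.

The theorem concerns the convex cone

$$Q=AX+(T\cap\operatorname{Ker}\lambda_0).$$

**THEOREM 2.1** (Shapiro). *If $Q$ is dense in $Y$, then the multiplier $\lambda_0$ is unique. If $\mathcal R(C,\lambda_0)$ is $w^*$-closed, then the converse also holds.*

In the notation of [6], density of $Q$ is condition (2.2), and the closedness assumption reads $\mathcal R(C,\lambda_0)=T^*(C,\lambda_0)$.

*Proof.* Let $Q$ be dense and let $\lambda$ be a multiplier. For $x\in X$ and $z\in T\cap\operatorname{Ker}\lambda_0$, (1.2) and (1.4) give

$$\langle\lambda-\lambda_0,\,Ax+z\rangle=\langle\lambda,z\rangle\le0 .$$

A continuous linear functional that is nonpositive on a dense set is zero, so $\lambda=\lambda_0$.

Now let $\mathcal R(C,\lambda_0)$ be $w^*$-closed and suppose that $Q$ is not dense. Separating a point from the closure of $Q$, we obtain a nonzero $\mu\in Y^*$ that is nonpositive on $Q$, and hence zero on the subspace $AX$. It suffices to show that $\mu\in\mathcal R(C,\lambda_0)$. Indeed, $\lambda_0+t\mu$ then lies in $C$ for some $t>0$ and is a second multiplier by (1.2).

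If $\mu\notin\mathcal R(C,\lambda_0)$, separation gives $y\in Y$ that is positive at $\mu$ and nonpositive on $C-\lambda_0$. By (1.3),

$$\langle\lambda_0,y\rangle=0\qquad\text{and}\qquad\langle\lambda,y\rangle\le0\ \text{ for all }\lambda\in C.$$

Then $y\in T$, since a functional separating $y$ from $T$ would belong to $C$ by (1.4) and would be positive at $y$. Thus $y\in Q$ and $\langle\mu,y\rangle>0$, contrary to the choice of $\mu$. ∎

The first paragraph is the familiar calculation behind strict constraint qualifications (cf. [1, 3]) and uses no separation. The converse follows the classical separation proof of the Farkas lemma. Three closures occur in the statement: the closure of $Q$, the closure defining $T$, and the $w^*$-closure of $\mathcal R(C,\lambda_0)$. The proof separates once for each.

The closedness assumption can be dropped if the equation $\langle\lambda_0,z\rangle=0$ in the definition of $Q$ is relaxed. Put

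$$Q_1=AX+\{z\in T:\ \langle\lambda_0,z\rangle\ge-1\}.$$

This set is convex and contains $Q$.

**PROPOSITION 2.2.** *The multiplier $\lambda_0$ is unique if and only if $Q_1$ is dense in $Y$.*

*Proof.* We show that, for $\mu\in Y^*$,

$$\lambda_0+\mu\text{ is a multiplier}\iff\mu\le1\text{ on }Q_1. \tag{2.1}$$

This suffices, because by separation some nonzero $\mu$ satisfies the right side exactly when $Q_1$ is not dense.

By (1.2) and (1.4), the left side says that $\mu=0$ on $AX$ and $\mu\le-\lambda_0$ on $T$. This implies the right side. Conversely, let $\mu\le1$ on $Q_1$. Then $\mu$ vanishes on the subspace $AX$. If $z\in T$ and $s>-\langle\lambda_0,z\rangle$, then $s>0$ and $z/s\in Q_1$, so $\langle\mu,z\rangle\le s$. Letting $s$ decrease to $-\langle\lambda_0,z\rangle$ gives $\mu\le-\lambda_0$ on $T$. ∎

## 3. Examples and applications.

We first compare the two density conditions on a semidefinite program, the unperturbed problem of [1, Example 4.54].

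*Example 3.1.* Let $X=\mathbb R^2$, let $Y$ be the space of symmetric $2\times2$ matrices with the trace inner product, and let $K$ be the positive semidefinite cone. Take

$$f(x)=x_1+x_1^2+x_2^2,\qquad g(x)=\operatorname{diag}(x_1,x_2),\qquad x_0=0.$$

Then $T=K$, and $\lambda_0=\operatorname{diag}(-1,0)$ is a multiplier. A matrix in $K$ whose upper left entry is zero is diagonal. Hence $Q$ is the space of diagonal matrices and is not dense. On the other hand, $Q_1$ contains every sum of a diagonal matrix and a matrix

$$\begin{pmatrix}1&b\\ b&b^2\end{pmatrix},\qquad b\in\mathbb R.$$

So $Q_1=Y$, and $\lambda_0$ is unique. In particular, the converse in Theorem 2.1 is false without its closedness assumption.

We turn to the semi-infinite program

$$\min_{x\in\mathbb R^m}f(x)\quad\text{subject to}\quad h(x,t)\le0,\quad t\in\Omega. \tag{3.1}$$

Here $\Omega$ is a compact metric space, $f$ and each $h(\cdot,t)$ are continuously differentiable, and $h$ and $\nabla_xh$ are jointly continuous. This is (1.1) with $Y$ the space of continuous functions on $\Omega$ and $K$ the cone of nonpositive functions. At a feasible point $x_0$, write

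$$a(t)=\nabla_xh(x_0,t),\qquad \Delta=\{t\in\Omega:\ h(x_0,t)=0\}.$$

The multipliers are the finite nonnegative Borel measures $\nu$ on the compact set $\Delta$ with $\nabla f(x_0)+\int a\,d\nu=0$. We denote the unit mass at $t$ by $\delta(t)$.

The next result is [6, Proposition 3.2]. Its proof there reduces to discrete measures by $w^*$-compactness and the Krein–Milman theorem. It also verifies that a cone of signed measures is $w^*$-closed, applies Theorem 2.1, and ends with an approximation argument. None of these steps is needed below.

**PROPOSITION 3.2** (Shapiro). *Let $\mu=\sum_{i=1}^n\lambda_i\delta(t_i)$ be a multiplier of* (3.1) *at $x_0$, with distinct points $t_i\in\Delta$ and all $\lambda_i>0$. Put $S=\{t_1,\dots,t_n\}$. Then $\mu$ is unique if and only if both of the following hold:*

(i) *the vectors $a(t_1),\dots,a(t_n)$ are linearly independent;*

(ii) *for each neighborhood $N$ of $S$, some $v\in\mathbb R^m$ satisfies $v\cdot a=0$ on $S$ and $v\cdot a<0$ on $\Delta\setminus N$.*

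*Proof.* Let $L$ be the span of $a(t_1),\dots,a(t_n)$.

Suppose that $\mu$ is unique. We use the usual perturbation argument of linear programming. Let $\sigma$ be a finitely supported nonnegative measure on $\Delta\setminus S$ with $\int a\,d\sigma=\sum_ic_ia(t_i)$ for some real $c_i$. Since all $\lambda_i$ are positive,

$$\mu+\varepsilon\Big(\sigma-\sum_ic_i\delta(t_i)\Big)$$

is a multiplier for small $\varepsilon>0$. Hence $\sigma=0$ and all $c_i=0$. The case $\sigma=0$ gives (i). The case where $\sigma$ has total mass one shows that the convex hull of $a(\Delta\setminus S)$ misses $L$.

In (ii) we may assume that $N$ is open and that $\Delta\setminus N\neq\emptyset$. The convex hull of $a(\Delta\setminus N)$ is then compact, so it can be strictly separated from the subspace $L$ in $\mathbb R^m$. This gives $v\perp L$ with $v\cdot a<0$ on $\Delta\setminus N$.

Conversely, assume (i) and (ii). Let $\nu$ be a multiplier and let $\sigma$ be its restriction to $\Delta\setminus S$. By (i), it suffices to show that $\sigma=0$. Since $\int a\,d\nu=\int a\,d\mu$, we have $\int a\,d\sigma\in L$. Therefore every member of the finite dimensional space

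$$V=\{v\cdot a(\cdot):\ v\perp L\}\subset L^1(\sigma)$$

has integral zero.

Suppose that $\sigma\ne0$. Let $N_k$ be the union of the open balls of radius $1/k$ about the points of $S$. The sets $\Delta\setminus N_k$ increase to $\Delta\setminus S$, so they have positive $\sigma$-measure for large $k$. For such $k$, condition (ii) and scaling give $\varphi_k\in V$ of norm one that is negative on $\Delta\setminus N_k$. As $V$ is finite dimensional, a subsequence converges in $L^1(\sigma)$ to some $\varphi\in V$ of norm one. The limit is nonpositive almost everywhere on each $\Delta\setminus N_k$, and hence on $\Delta\setminus S$. Thus $\int\varphi\,d\sigma=-1$, a contradiction. ∎

## REFERENCES

[1] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer-Verlag, New York, 2000.

[2] C. Ding, D. Sun, and L. Zhang, *Characterization of the robust isolated calmness for a class of conic programming problems*, SIAM J. Optim., 27 (2017), pp. 67–90; arXiv:1601.07418.

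[3] J. Kyparisis, *On uniqueness of Kuhn–Tucker multipliers in nonlinear programming*, Math. Programming, 32 (1985), pp. 242–246.

[4] B. S. Mordukhovich and M. E. Sarabi, *Criticality of Lagrange multipliers in variational systems*, SIAM J. Optim., 29 (2019), pp. 1524–1557; arXiv:1808.03802.

[5] W. Rudin, *Functional Analysis*, 2nd ed., McGraw-Hill, New York, 1991.

[6] A. Shapiro, *On uniqueness of Lagrange multipliers in optimization problems subject to cone constraints*, SIAM J. Optim., 7 (1997), pp. 508–518.
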